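# Signatures for the Perturbed Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Perturbed Variation (PV) of Harel and Mannor is the mass that cannot be matched between two distributions when every point may move a distance $\epsilon$. It is computed by matching two data sets against each other. We ask how many bits are needed when each data set must be summarized before the other is known. For any norm on $\mathbb R^d$, additive error $\theta$, and any fixed slack factor $1<C<3$ in the radius, the answer is $\theta^{-\max(2,d)}$ up to logarithms, regardless of the number of points and the extent of the support. For $d\ge3$ the bounds are $\Omega(\theta^{-d})$ and $O(\theta^{-d}\log(1/\theta))$, and they match up to constants for samples of bounded density. This lower bound holds even for testing whether the PV is zero when one data set is available in full. With slack of order $\log(1/\theta)$, the same test needs only $\theta^{-2}\,\mathrm{polylog}(1/\theta)$ bits in every fixed dimension.

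## 1 Introduction

Many retrieval problems in vision, data mining and machine learning represent an object by a collection of points. A video is a collection of frames, and a recorded walk is a collection of short intervals. A large archive usually keeps a short signature of each collection and compares a query with the signatures alone. The usefulness of a similarity score therefore depends on whether such signatures exist.

Harel and Mannor [1] introduced the Perturbed Variation as a score that ignores small displacements, and used it to rank videos and gaits. They observed that histograms over a fixed partition do not reproduce it. Their algorithm solves a new matching problem on the raw points for every pair of objects. This raises a question: can the PV be recovered from signatures that are prepared separately, and how long must they be?

The difficulty is that small displacements form chains. A surplus at one place can cancel a deficit far away if each point in between moves slightly. Whether such a chain exists depends on both data sets, so the encoder of one set does not know which of its parts will interact.

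We show that the required length depends on the accuracy and the dimension, and not on the amount of data. Chains much longer than $1/\theta$ steps can be ignored at accuracy $\theta$, which suggests recording windows of that side length. Our main result is that from dimension three on, no encoding can use substantially fewer bits than there are cells in one such window.

## 2 Signatures

Fix a norm on $\mathbb R^d$. For distributions $P$ and $Q$, the score of [1] is
$$\mathrm{PV}(P,Q,\epsilon)=\inf\ \mathbb P(\|X-Y\|>\epsilon),$$
where the infimum is over couplings of $X\sim P$ and $Y\sim Q$. A sample is a finite multiset, identified with its empirical distribution. It is *$K$-sparse* if every ball of radius $\epsilon$ contains at most $K$ of its points.

**Definition 1.** A *signature scheme* with accuracy $\theta$ and slack $C$ consists of an encoder and a decoder that share a random seed. The encoder maps a distribution to $s$ bits. For all $P$ and $Q$, the decoder maps their signatures to a number $V$ such that, with probability at least $2/3$,
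$$\mathrm{PV}(P,Q,C\epsilon)-\theta\le V\le \mathrm{PV}(P,Q,\epsilon)+\theta .$$
The least possible $s$ is denoted by $s_{\rm est}(\theta,C)$.

In retrieval the query need not be compressed, and a yes or no answer may suffice. This gives an easier task.

**Definition 2.** In a *signature test*, the decoder receives the signature of $P$ and all of $Q$. With probability at least $2/3$, it must accept if $\mathrm{PV}(P,Q,\epsilon)=0$ and reject if $\mathrm{PV}(P,Q,C\epsilon)\ge\theta$. The least possible length is $s_{\rm test}(\theta,C)$.

Clearly $s_{\rm test}(3\theta,C)\le s_{\rm est}(\theta,C)$. By scaling we take $\epsilon=1$. Throughout, $\theta$ is sufficiently small and logarithms are to base two. Implicit constants may depend on $d$, on the norm, and on $C$ and $K$ when these are fixed.

### 2.1 Computing the Signatures

Let $C>1$. Round all points to a cubic grid so fine that none moves by more than $(C-1)/4$. Call two grid points *neighbors* if their distance is at most $(C+1)/2$. Identify the grid with $\mathbb Z^d$, and fix an integer $a\ge1$ such that neighbors differ by at most $a$ in each coordinate.

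For finite measures $p,q$ on the grid, let $M(p,q)$ be the largest mass of a measure on pairs of neighbors whose marginals are at most $p$ and $q$. Let $p,q$ now be the rounded versions of $P,Q$. Rounding and lifting couplings gives
$$\mathrm{PV}(P,Q,C)\le 1-M(p,q)\le \mathrm{PV}(P,Q,1).\tag{1}$$

We split $M$ by scale. Write $M(B)=M(p|_B,q|_B)$ and $B_j(y)=y+\{0,\dots,2^j-1\}^d$. Put $\Delta_0(y)=M(B_0(y))$, and for $j\ge1$ put
$$\Delta_j(y)=M(B_j(y))-\sum_{e\in\{0,1\}^d}M\big(B_{j-1}(y+2^{j-1}e)\big).$$
This is the mass gained by merging the $2^d$ subcubes. For $z\in\mathbb Z^d$, define the window $W_{j,z}=B_{j+1}(2^jz)$ and
$$F_{j,z}=2^{-jd}\sum_{y\in B_j(2^jz)}\Delta_j(y),\qquad \mu_{j,z}=\min\{p(W_{j,z}),q(W_{j,z})\}.$$
The ratio $F_{j,z}/\mu_{j,z}$ depends only on the two arrays of masses in the window. It is unchanged when both arrays are multiplied by the same number.

> **Algorithm 1.** *Signatures for the PV.*
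>
> **Parameters:** a top level $J$, rates $k_0,\dots,k_J$, and an integer $\Lambda$ (chosen in Appendix A.1).
>
> **Seed:** for each $j\le J$, an independent unit-rate Poisson process on $\mathbb Z^d\times(0,\infty)$. Its points carry independent uniform labels in $\{1,\dots,\Lambda\}$.
>
> **Encoder:** for every point $(z,u)$ of level $j$ with $u\le k_j\,p(W_{j,z})$, store $j$, the label, and the array $p|_{W_{j,z}}/u$ rounded to multiples of $1/\Lambda$.
>
> **Decoder:** for each level and label present in both signatures, compute $F_{j,z}/(k_j\mu_{j,z})$ from the two arrays. Output one minus the sum.

Large windows are expensive to store, but they contribute little and few of them are needed.

## 3 Related Work

The PV also determines the optimal adversarial risk in binary classification [2, 3]. Its estimation from independent samples is studied in [1, 4]. Our encoder sees a whole distribution, and the limited resource is the length of its output. We know of no earlier bounds for the PV in this setting.

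Signatures are well studied for the two closest distances. Total variation can be estimated from $O(\theta^{-2})$ numbers [5], and $\Omega(\theta^{-2})$ bits are necessary [6]. The Earth Mover Distance has short signatures with a logarithmic approximation factor [7]. In the plane a constant factor is possible with length a small power of the grid size [8], but not with constant length [9].

These distances are norms of $P-Q$, as are kernel mean discrepancies. The PV is not a function of $P-Q$ at all. For example, it vanishes for the uniform distributions on $\{1,\dots,N\}$ and $\{2,\dots,N+1\}$. Moving their common atoms far away preserves $P-Q$, but makes the PV equal to $1/N$ at every radius below $N$.

The closest lower bounds concern the size of a maximum matching in a stream [10, 11]. They rest on the hidden matching and hypermatching problems [12, 13], in which arbitrary groups of input bits are connected. An arbitrary wiring of $m$ terminals in $\mathbb R^d$ uses wires of length about $m^{1/(d-1)}$, and the points on the wires dilute the gap in the PV. This approach therefore suggests only the exponent $d-1$. We take from Verbin and Yu [13] the encoding of a parity by two crossing strands, and from [14] a decomposition into dense sets. The new ingredients are a multiscale distribution of short routes, which forces the encoder to describe a constant fraction of the whole volume, and a geometric switch that works for every norm.

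Our upper bounds also build on known ideas. Shifted grids [15] and local partitions [16] reduce matching problems to bounded pieces; sampling such pieces directly would cost about $\theta^{-d-2}$ bits here. Algorithm 1 combines them with consistent weighted sampling [17] and multilevel Monte Carlo [18]. The test in Section 5 uses Räcke's hierarchical decompositions [19].

## 4 Analysis

We state the bounds here and prove them in the supplementary material. The first concerns Algorithm 1.

**Theorem 1.** *For every norm on $\mathbb R^d$ and every $C>1$,*
$$s_{\rm est}(\theta,C)=\begin{cases}O(\theta^{-2}\log(1/\theta)),&d=1,\\ O(\theta^{-2}\log^3(1/\theta)),&d=2,\\ O(\theta^{-d}\log(1/\theta)),&d\ge3.\end{cases}$$
*For $d\ge3$ and $K$-sparse samples, $O(\theta^{-d})$ bits suffice.*

No bound on the support is assumed. Our main theorem shows that the exponents cannot be improved.

**Theorem 2.** *For every norm on $\mathbb R^d$ with $d\ge3$, and every $1\le C<3$,*
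$$s_{\rm test}(\theta,C)=\Omega(\theta^{-d}).$$
*This holds already for $K_0$-sparse samples of equal size $O(\theta^{-d})$, where $K_0$ depends only on $d$ and the norm. Moreover, $s_{\rm est}(\theta,C)=\Omega(\theta^{-2})$ for all $d\ge1$ and $C\ge1$.*

Thus for $1<C<3$ the optimal length is $\theta^{-\max(2,d)}$ up to logarithms. For $d\ge3$ and $K$-sparse samples with $K\ge K_0$, it is $\Theta(\theta^{-d})$ for both estimation and testing.

The lower bound allows arbitrary encoders, so it covers histograms, cluster centers, random projections and learned features. It also bounds the memory of any one-pass algorithm that reads the first sample and then the second.

In the hard instances, the first sample sets $R^d$ switches, where $R$ is of order $1/\theta$. The second sample lays $R^{d-1}$ routes of length $O(R)$ through them. The PV vanishes exactly when a certain parity is correct on every route. Independent routes would be unsuitable, because one of the many routes could fall inside a small region that the encoder has recorded. We instead move all routes together, rarely at large scales and more often at small ones. Then any fixed region of small constant density is unlikely to contain half of even one route.

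## 5 Similarity Testing with Larger Slack

The constant $3$ comes from the triangle inequality. Two points of the first sample at distance $2$ can be bridged by a point of the second. Alternatively, their partners can be placed on the outer sides, which leaves a gap of $3$ between opposite samples. For $C<3$, the second sample thus decides which chains exist.

With more slack, the encoder can choose the relevant regions from $P$ alone, and the dimension leaves the exponent.

**Theorem 3.** *For every norm on $\mathbb R^d$ there is a constant $c_0$ such that*
$$s_{\rm test}\big(\theta,\ c_0\log(1/\theta)\big)=O\big(\theta^{-2}\log^5(1/\theta)\big).$$

The test checks that $P$ and $Q$ give a random region the same mass, up to the amount that can cross its boundary. Regions may be too complicated to describe, so the signature holds only random cells from each. The procedure is given in Appendix A.3.

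## 6 Discussion

The PV can be estimated from separate signatures whose length does not grow with the data. For slack below three, it costs about as much as total variation on the line and in the plane. Each further dimension multiplies the cost by about $1/\theta$.

Several questions remain. We have not closed the logarithmic gaps for general distributions, or determined the cost of the test in the plane. For $d\ge3$, the exponent of the test falls from $d$ to at most $2$ somewhere between slack $3$ and slack $O(\log(1/\theta))$. We do not know whether the fall begins at $3$.

## A Supplementary Material

### A.1 Proof of Theorem 1

We use one lemma, proved after the theorem.

**Lemma 1.** *In the notation of Section 2.1:*

1. $0\le M(p,q)-\sum_{j\le J}\sum_zF_{j,z}\le da\,2^{-J}$.
2. $0\le F_{j,z}\le 2da\,2^{-j}\mu_{j,z}$.
3. *Changing the two arrays by a total of $\delta$ in $\ell_1$ changes $F_{j,z}$ by at most $2\delta$.*

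**Proof of Theorem 1.** Let $J$ be minimal with $da2^{-J}\le\theta/4$. For a large constant $A$, put
$$S=\sum_{j=0}^J2^{j(d-2)/2},\qquad k_j=A\,\theta^{-2}S\,2^{-j(d+2)/2}.$$
Then
$$\sum_j\frac{4^{-j}}{k_j}=\frac{\theta^2}{A},\qquad \sum_jk_j2^{jd}=A\theta^{-2}S^2,\qquad \sum_jk_j=O(\theta^{-2}S).\tag{2}$$

First ignore rounding and collisions of labels. A point $(z,u)$ occurs in both signatures exactly when $u\le k_j\mu_{j,z}$. The numbers of such points are independent Poisson variables with means $k_j\mu_{j,z}$. The decoder's sum $Y$ therefore has mean $\sum_{j,z}F_{j,z}$. Since $\sum_zp(W_{j,z})=2^d$, Lemma 1 and (2) give
$$\operatorname{Var}Y=\sum_{j,z:\ \mu_{j,z}>0}\frac{F_{j,z}^2}{k_j\mu_{j,z}}\le 2^d(2da)^2\,\frac{\theta^2}{A}.$$
For large $A$, Chebyshev's inequality gives $|Y-M(p,q)|\le3\theta/4$ with probability at least $0.9$.

We now account for the encoding. A signature has on average $2^dk_j$ records of level $j$. By Markov's inequality, with probability at least $0.9$ both signatures have $O(\theta^{-2}S)$ records and $O(\theta^{-2}S^2)$ array entries.

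Let $\Lambda$ be a sufficiently large fixed power of $\lceil1/\theta\rceil$. The expected number of points with $p(W_{j,z})/u>\Lambda$ is $2^d(J+1)/\Lambda$, and likewise for $q$. So, except with further probability $o(1)$, every array has mass at most $\Lambda$ and distinct recorded points have distinct labels. The encoder outputs a fixed string if its size or mass bounds fail.

Each recorded array of level $j$ has mass at least $1/k_j$, and rounding changes it by $O(2^{jd}/\Lambda)$ in $\ell_1$. By Lemma 1, its term in $Y$ changes by $O(2^{jd}/\Lambda)$. The total change is $O(\theta^{-2}S^2/\Lambda)\le\theta/4$. Together with (1), this proves the required accuracy with probability greater than $2/3$.

The length is $O(\theta^{-2}S^2\log(1/\theta))$. Here $S=O(1)$ for $d=1$, $S=O(\log(1/\theta))$ for $d=2$, and $S=O(\theta^{-(d-2)/2})$ for $d\ge3$.

For a $K$-sparse sample, each array is a multiple of an integer array with bounded entries. Store that integer array exactly, and round only the total mass. The error analysis is unchanged. The length becomes $O(\theta^{-2}S^2+\theta^{-2}S\log(1/\theta))$, which is $O(\theta^{-d})$ for $d\ge3$. ∎

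**Proof of Lemma 1.** Let $M_j=2^{-jd}\sum_{y\in\mathbb Z^d}M(B_j(y))$ and $M_{-1}=0$. Then $\sum_zF_{j,z}=M_j-M_{j-1}$. The number $M_J$ is the mass that can be matched within tiles, averaged over all shifts of the tiling by cubes of side $2^J$. A pair of neighbors is separated by at most a fraction $da2^{-J}$ of the shifts. This proves the first claim.

Plans in the subcubes combine to a plan in the cube, so $\Delta_j\ge0$. For $j\ge1$, delete from an optimal plan in $B_j(y)$ all pairs that join different subcubes. The deleted mass is at most the $p$-mass in $B_j(y)$ within $a$ of its $d$ bisecting hyperplanes. A given point lies there for at most a fraction $2da2^{-j}$ of the values of $y$ in the average. The same argument applies to $q$, and the case $j=0$ is immediate. This proves the second claim.

Scaling down rows and columns of a plan shows that $|M(p,q)-M(p',q')|\le\|p-p'\|_1+\|q-q'\|_1$. The subcubes are disjoint, so the third claim follows. ∎

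### A.2 Proof of Theorem 2

We first define the routes and a communication game, and state three lemmas. Their proofs follow the proof of the theorem.

Let $R$ be a large power of two, $G=\{0,\dots,R-1\}^{d-1}$ and $m=|G|$. Identify $G$ with $\{0,1\}^b$, where $b=\log m$, by listing the binary digits of all coordinates in order of decreasing significance. Digit $j$ has place value
$$\ell_j=R\,2^{-\lceil j/(d-1)\rceil}.$$
Write $\oplus$ for digitwise addition modulo two.

**Definition 3 (Routes).** Let $n_j$ be the least power of two that is at least $j^3$. For large $R$, it divides $R$ for every $j\le b$. Split $[R]=\{1,\dots,R\}$ into $n_j$ equal intervals, called $j$-intervals, and toss an independent fair coin for each. Let $g_t\in G$ have as its $j$th digit the coin of the $j$-interval containing $t$. The route of $u\in G$ is
$$\Gamma_u=\{(t,u\oplus g_t):t\in[R]\}.$$
The routes partition $[R]\times G$.

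**Definition 4 (Route game).** Let $x,r\in\{0,1\}^{[R]\times G}$ and $\beta\in\{0,1\}$ be uniform, independent of each other and of $g$. Put
$$\pi_u=\bigoplus_{z\in\Gamma_u}r_zx_z,\qquad w_u=\pi_u\oplus\beta .$$
Alice receives $x$ and sends one message. Bob receives $(g,r,w)$ and the message, and must guess $\beta$.

**Lemma 2.** *Let $0<\delta\le1$, and let $I\subseteq[R]\times G$ be a fixed set with $|I|\le\delta R^d$. Then*
$$\mathbb P\big(|\Gamma_u\cap I|\ge R/2\text{ for some }u\in G\big)\le3\delta^{1/4}.$$

Call a set $A\subseteq\{0,1\}^N$ *dense outside $I$* if, for $x$ uniform on $A$ and every set $T$ of coordinates disjoint from $I$, each value of $x_T$ has probability at most $2^{-|T|/2}$. The next lemma is a form of the decomposition in [14].

**Lemma 3.** *For $k>0$, every subset of $\{0,1\}^N$ can be partitioned into a remainder of size less than $2^{N-k}$ and parts that are each dense outside a set of at most $2k$ coordinates.*

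**Lemma 4.** *Let $d\ge3$. There are $K_0$-sparse samples $S_1(x)$ and $S_2(g,r,w)$, of a common fixed size $n=O(R^d)$, with the following properties. If $\beta=0$, then $\mathrm{PV}(S_1,S_2,1)=0$. If $\beta=1$, then $\mathrm{PV}(S_1,S_2,C)\ge m/n$ for every $C<3$.*

**Proof of Theorem 2.** In Lemma 4, $m/n\ge c/R$ for a constant $c>0$. Take the largest power of two $R$ with $c/R\ge\theta$. A signature test of length $s$ then wins the route game with probability at least $2/3$. By fixing the seed, we may assume the strategy is deterministic. Suppose that $s\le10^{-6}R^d$.

Apply Lemma 3, with $N=R^d$ and $k=s+7$, to the set of inputs $x$ that produce each message. The remainders have total probability at most $2^{-7}$. Condition on $x$ lying in one of the other parts $A$, which is dense outside $I$. This fixes the message and leaves the law of $(g,r,\beta)$ unchanged.

For large $R$ we have $|I|\le3\cdot10^{-6}R^d$. By Lemma 2, except with probability $0.13$, every route has at least $R/2$ coordinates outside $I$. Fix such a $g$.

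For $U\subseteq G$ let $\Gamma_U=\bigcup_{u\in U}\Gamma_u$, and let $x,x'$ be independent and uniform on $A$. Averaging over $r$ gives
$$\mathbb E_r\Big(\mathbb E_x(-1)^{\sum_{u\in U}\pi_u}\Big)^2=\mathbb P(x=x'\text{ on }\Gamma_U)\le2^{-|\Gamma_U\setminus I|/2}\le2^{-|U|R/4}.$$
Let $\tau_r$ be the total variation distance between the law of $\pi$ given $r$ and the uniform law on $\{0,1\}^G$. By Cauchy–Schwarz and Parseval,
$$4\,\mathbb E_r\tau_r^2\le\sum_{U\ne\emptyset}2^{-|U|R/4}=(1+2^{-R/4})^m-1=o(1).$$

Under either value of $\beta$, the law of $w$ is within $\tau_r$ of uniform. Bob therefore succeeds with conditional probability at most $1/2+\tau_r$. His overall success probability is at most
$$\tfrac12+2^{-7}+0.13+o(1)<\tfrac23 .$$
This contradiction shows that $s>10^{-6}R^d=\Omega(\theta^{-d})$.

For the last assertion we use the following result [6]. Deciding whether $x,y\in\{0,1\}^N$ have Hamming distance at most $N/2-\sqrt N$ or at least $N/2+\sqrt N$ requires a one-way message of $\Omega(N)$ bits, even with shared randomness. Choose $2N$ points $z_{i,0},z_{i,1}$ at mutual distances greater than $C$. The PV between the samples $\{z_{i,x_i}\}$ and $\{z_{i,y_i}\}$ is the Hamming distance divided by $N$, at both radii $1$ and $C$. Take $N=\lfloor1/(4\theta^2)\rfloor$. ∎

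**Proof of Lemma 2.** Let the event have probability $\rho>0$, and condition on it throughout. Let $U=U(g)$ be an index that witnesses it. Let $T$ be independent and uniform on $[R]$, and put $V=U\oplus g_T$. We bound the entropy of $V$ in two ways.

Since $(T,V)\in I$ with probability at least $1/2$, we have $H(T,V)\le1+\log(Rm)-\frac12\log(1/\delta)$. Hence
$$H(V\mid T)\le b+1-\tfrac12\log(1/\delta).\tag{3}$$

Let $\xi^j\in\{0,1\}^{n_j}$ be the coins of digit $j$. Together, all the coins have entropy $\sum_jn_j-\log(1/\rho)$. By the chain rule, $H(\xi^j\mid\xi^1,\dots,\xi^{j-1})\ge n_j-\log(1/\rho)$. Put
$$Z_j=(\xi^1,\dots,\xi^{j-1},U_1,\dots,U_j).$$
The $j$ extra bits remove at most $j$ bits of entropy, so
$$H(\xi^j\mid Z_j)\ge n_j-\log(1/\rho)-j .$$

For fixed $t$, the variable $Z_j$ determines $V_1,\dots,V_{j-1}$. Also $V_j=U_j\oplus\xi^j_i$, where $i$ indexes the $j$-interval containing $t$. Averaging over $t$ and using subadditivity,
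$$H(V_j\mid V_1,\dots,V_{j-1},T)\ge\frac1{n_j}\sum_{i=1}^{n_j}H(\xi_i^j\mid Z_j)\ge1-\frac{j+\log(1/\rho)}{j^3}.$$
Summing over $j$ gives $H(V\mid T)\ge b-2-2\log(1/\rho)$. Comparison with (3) yields $\rho\le2^{3/2}\delta^{1/4}$. ∎

**Proof of Lemma 3.** Suppose the current set $A'$ has at least $2^{N-k}$ elements. Choose an inclusion-maximal $I$ such that some value of $x_I$ has probability at least $2^{-|I|/2}$ on $A'$; the empty set qualifies. Remove the part $A$ on which $x_I$ takes this value. By maximality, $A$ is dense outside $I$. Also
$$2^{N-|I|}\ge|A|\ge2^{N-k-|I|/2},$$
so $|I|\le2k$. Repeat until fewer than $2^{N-k}$ elements remain. ∎

**Proof of Lemma 4.** We build a network, draw it in $\mathbb R^d$, and replace its edges by points.

*The network.* The network is a fixed directed graph with edges between consecutive layers. Each player enables some edges, and an edge is *open* if both enable it. An ordinary layer has vertices $(v,\sigma)\in G\times\{0,1\}$.

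For each $t\in[R]$ there is a reading stage. It joins two ordinary layers through a middle layer, and has all edges
$$(v,\sigma)\to(v,\sigma,\lambda)\to(v,\sigma'),\qquad\lambda,\sigma'\in\{0,1\}.$$
Bob enables the edges with $\lambda=r_{t,v}$. Alice enables all edges into the middle layer, and the outgoing edges with $\sigma'=\sigma\oplus\lambda x_{t,v}$. The open edges thus carry $(v,\sigma)$ to $(v,\sigma\oplus r_{t,v}x_{t,v})$.

Between stages $t$ and $t+1$, insert a block of $2\ell_j$ ordinary layers for every $j$ such that a $j$-interval ends at $t$. The edges of a block are $(v,\sigma)\to(v',\sigma)$ for $|v-v'|_1\le1$, and Alice enables all of them.

Flipping digit $j$ permutes $G$ within disjoint axis-parallel segments of $2\ell_j$ points. Odd–even transposition sorting realizes any permutation of $L$ points on a line by $L$ rounds of disjoint adjacent swaps [22]. Bob uses it to enable edges that flip digit $j$ if $g_t$ and $g_{t+1}$ differ in that digit. Otherwise he enables the identity edges. The total number of layers is at most
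$$1+2R+\sum_j2n_j\ell_j\le1+2R+4R\sum_{j\ge1}j^32^{-j/(d-1)}=O(R).$$

The open edges form $2m$ vertex-disjoint directed paths. The path that starts at $(u\oplus g_1,\sigma)$ ends at $(u\oplus g_R,\sigma\oplus\pi_u)$. Call the vertices $(v,0)$ of the first layer *sources*, and the vertices $(u\oplus g_R,w_u)$ of the last layer *sinks*. If $\beta=0$, the path from every source ends at a sink. If $\beta=1$, none does.

*The drawing.* Each vertex has a position $z=(\text{layer},v)\in\mathbb Z^d$ and one of at most four tags. Adjacent vertices have positions at $\ell_\infty$-distance one. Draw the vertex at $z+\zeta$, where $|\zeta|_\infty<1/4$ and $\zeta$ depends only on the tag and on $z\bmod4$. Draw the edges as segments.

Distinct vertices whose positions are within distance three have separately chosen offsets. Since $d\ge3$, a generic choice makes any four or fewer such vertices affinely independent. Hence two edges meet only at a common endpoint.

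Split each edge into two closed halves, and assign each half to its endpoint. Halves of different edges that are assigned to different vertices are disjoint. By periodicity, their distances and the lengths of all halves have a positive lower bound independent of $R$. Dilate by a constant so that all these distances and lengths exceed $3$ in the given norm.

*The samples.* A *twin* is a point of $S_1$ and a point of $S_2$ at the same location. Put a twin at every vertex. Parametrize each directed edge by norm length as $[-L,L]$. Put twins along $[-L,-2]$ and $[3,L]$, including at $-2$ and $3$, with gaps of at most one. Then add four points:

| Half | Fixed point | Movable point |
|---|---|---|
| Tail | $S_2$ at $-1$ | $S_1$ at $0$ if Alice enables the edge, otherwise at $-2$ |
| Head | $S_1$ at $2$ | $S_2$ at $1$ if Bob enables the edge, otherwise at $3$ |

Finally, add a point of $S_1$ at every source and a point of $S_2$ at every sink.

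Each sample depends only on its owner's input. There are $O(1)$ points per edge, and each unit ball meets $O(1)$ edges. The samples are therefore $K_0$-sparse and have the same size $n=O(R^d)$. Match each twin to itself, and each movable point to the fixed point of its half. This base matching uses distances of at most one and misses only the extra points at sources and sinks.

Suppose $\beta=0$. Along each path from a source to a sink, shift the base matching by one pair. The source point takes the $S_2$-point of the first pair, the $S_1$-point of each pair takes the $S_2$-point of the next, and the last one takes the sink point. In the middle of an open edge, the new matches are $-2\to-1$, $0\to1$ and $2\to3$. The result is a perfect matching with distances of at most one.

Suppose $\beta=1$. Group the points by the vertex that owns their half-edge. Apart from the extra points, each group has equally many points of the two samples. On an edge that is not open, the table shows that points of opposite samples in opposite halves are at least $3$ apart. So at any radius $C<3$, matches can join different groups only along open edges. The groups on the path from a source have a total surplus of one point of $S_1$. There are $m$ such paths, so every coupling moves mass at least $m/n$ by more than $C$. ∎

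### A.3 Proof of Theorem 3

Tile $\mathbb R^d$ by cubes so large that points at distance at most one lie in equal or touching cubes. Let $p,q$ be the masses of these cells, indexed by $\mathbb Z^d$. Write $A^i$ for the $\ell_\infty$-neighborhood of radius $i$ of a set $A\subseteq\mathbb Z^d$. Define
$$\bar p(v)=p(\{v\}^1),\qquad q'=\min(q,\bar p),\qquad f=p-q',\qquad E=\sum_v\big(p(v)-q(\{v\}^1)\big)_+ .$$
The total mass of $\bar p$ is $3^d$. Give distinct touching cells the weight $w(u,v)=p(u)+p(v)$, and other pairs weight zero. Let $w(\partial S)$ be the total weight of pairs with exactly one cell in $S$.

If $\mathrm{PV}(P,Q,1)=0$, then $p(S)\le q(S^1)$ and $q(S)\le p(S^1)$ for all $S$. Applying these to singletons, to $S$ and to its complement gives
$$q'=q,\qquad E=0,\qquad |f(S)|\le w(\partial S)\ \text{ for all }S.\tag{4}$$

The first lemma shows that dissimilar distributions violate (4) by a large factor. The second is a version of Räcke's theorem [19], which we derive by his method.

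**Lemma 5.** *There is a constant $c_1$ with the following property. If $\alpha\ge1$, $\mathrm{PV}(P,Q,c_1\alpha)\ge\theta$ and $E\le\theta/4$, then some set $A$ satisfies $f(A)\ge\theta/4+\alpha\,w(\partial A)$.*

**Lemma 6.** *Let $\omega$ be a weight on the pairs of an $N$-element set $B$, $N\ge2$, with minimum $\omega_{\min}>0$ and total $W$. Let $2^{h-1}\ge W/\omega_{\min}$. There are random nested partitions $\Pi_0=\{B\},\Pi_1,\dots,\Pi_h$ such that, for all $f:B\to\mathbb R$ and $A\subseteq B$,*
$$f(A)\le\alpha\,\omega(\partial A)+\mathbb E\sum_{i=0}^h\sum_{S\in\Pi_i}\big(|f(S)|-\omega(\partial S)\big)_+ ,$$
*where $\alpha\ge1$ depends only on $N$ and is $O(\log N)$.*

**Proof of Theorem 3.** Tile $\mathbb Z^d$ by boxes of side $\lceil\theta^{-2}\rceil$, each with $N$ cells. By averaging, the encoder can choose a shift for which the weight between different boxes is $O(\theta^2)$. It records this shift.

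In each box with $\bar p(B)>0$, apply Lemma 6 with
$$\omega(u,v)=w(u,v)+\theta^2\bar p(B)/N^2 .$$
On the other boxes $f$ vanishes. Since $W/\omega_{\min}=O(N^2\theta^{-2})$, we may use common values $h,\alpha=O(\log(1/\theta))$. Choose $c_0$ so that $c_0\log(1/\theta)\ge c_1\alpha$.

A *probe* chooses a box $B$ with probability $3^{-d}\bar p(B)$, draws its partitions, and picks a uniform level. It then picks a part $S$ of that level with probability $\bar p(S)/\bar p(B)$. Its law depends only on $P$. Its violation is
$$V=\big(|f(S)|-w(\partial S)\big)_+/\bar p(S)\in[0,1].$$

In the similar case, $V=0$ by (4). In the dissimilar case with $E\le\theta/4$, take $A$ from Lemma 5, apply Lemma 6 to each $A\cap B$, and sum. The added weights cost $O(\alpha\theta^2)$, and the weights between boxes cost $O(h\theta^2)$. For small $\theta$ we obtain
$$\mathbb EV\ge\eta:=\frac{\theta}{8\cdot3^d(h+1)}.$$
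Put $L=\lceil\log(2/\eta)\rceil$. Since $V\le\eta/2+\sum_{i=1}^L2^{1-i}\mathbf 1\{V>2^{-i}\}$, some $i\le L$ satisfies
$$\mathbb P(V>2^{-i})\ge\eta2^i/(4L).\tag{5}$$

> **Procedure 1.** *Testing with logarithmic slack.*
>
> **Encoder:** for each $i=1,\dots,L$, draw $\lceil20L/(\eta2^i)\rceil$ independent probes. For each probe $S$:
>
> 1. Record $p(S)/\bar p(S)$ and $\min\{1,w(\partial S)/\bar p(S)\}$ to within $2^{-i}/8$.
> 2. Draw $O(4^i\log(1/\theta))$ independent queries $(v,\tau)$, uniform on $\{v\in S,\ 0<\tau\le\bar p(v)\}$. Record each with the bit $\mathbf 1\{\tau\le p(v)\}$.
>
> **Decoder:** estimate $q'(S)/\bar p(S)$ by the fraction of queries with $\tau\le q(v)$, and use it to estimate $V$. Reject if some estimate exceeds $2^{-i}/2$, or if some query has $q(\{v\}^1)<\tau\le p(v)$. Otherwise accept.

First suppose that the queries are recorded exactly. By Hoeffding's inequality and a union bound, with probability at least $0.99$ every estimate of $V$ is within $3\cdot2^{-i}/8$. On this event, similar pairs are accepted.

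For a dissimilar pair with $E\le\theta/4$, inequality (5) supplies a probe with $V>2^{-i}$, except with probability $e^{-5}$. Its estimate causes rejection. Now suppose $E>\theta/4$. Each query is marginally uniform on $\{(v,\tau):0<\tau\le\bar p(v)\}$, so it triggers the second rule with probability $3^{-d}E$. There are at least $10/\eta$ independent probes, so the test rejects with probability at least $1-e^{-20}$.

The total number of queries is $O(\eta^{-2}\log^2(1/\theta))=O(\theta^{-2}\log^4(1/\theta))$. It remains to record each with $O(\log(1/\theta))$ bits.

Let $\Lambda$ be a large fixed power of $\lceil1/\theta\rceil$. For each probe, the seed supplies a unit-rate Poisson process on $\{\text{boxes}\}\times(0,\infty)$, with independent uniform labels in $\{1,\dots,\Lambda^2\}$. The encoder selects the point $(B,u)$ that minimizes $u/\bar p(B)$ and records its label. Then $B$ has the required law, and $u/\bar p(B)$ is exponential with rate $3^d$. This ratio lies in $[1/\Lambda,\Lambda]$ except with probability $O(1/\Lambda)$; if it does not, the encoder outputs a fixed string.

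The decoder lists the points with $u\le3^d\Lambda\,q(B^2)$, of which there are $O(\Lambda)$ on average. A wrong listed point carries the recorded label with probability $O(1/\Lambda)$. If no listed point carries it, the decoder rejects. This rule is harmless for similar pairs, because then $\bar p(B)\le3^dp(B^1)\le3^dq(B^2)$, so the selected point is listed.

For a query, the encoder records the position of $v$ within $B$, and $\tau/u\le\Lambda$ rounded to a multiple of $\Lambda^{-2}$. The decoder recovers $\tau$ to within $\bar p(B)/\Lambda$. Given $(B,u)$, the query is uniform on a region of mass $\bar p(B)$ over at most $N$ cells. Rounding therefore changes one of the decoder's two comparisons with probability at most $4N/\Lambda$.

For a sufficiently large power $\Lambda$, all these failures together have probability $o(1)$. The test succeeds with probability greater than $2/3$ and has length $O(\theta^{-2}\log^5(1/\theta))$. ∎

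**Proof of Lemma 5.** Let $k=\lceil9^d\alpha\rceil+1$ and $D=2k+1$. Choose $c_1$ so that points in cells at index distance at most $D$ are within $c_1\alpha$ of each other. Every coupling of $p$ and $q$ then moves mass at least $\theta$ by more than $D$. By Strassen's theorem [21], the least such mass equals $\sup_A\{p(A)-q(A^D)\}$. So some $A$ satisfies $p(A)-q'(A^D)\ge\theta/2$.

Put $a_i=p(A^i\setminus A^{i-1})$ for $1\le i\le2k$. Choose an odd $r<2k$ that minimizes $a_r+a_{r+1}$. Each cell touches fewer than $3^d$ others, so
$$w(\partial A^r)\le3^d(a_r+a_{r+1}).$$

Since $\bar p\ge p(v)$ on $\{v\}^1$, we have $q'(\{v\}^1)\ge\min\{q(\{v\}^1),p(v)\}$. Summing over the cells in layers $r+2,\dots,2k$ gives
$$3^dq'(A^D\setminus A^r)\ge\sum_{i=r+2}^{2k}a_i-E .$$
Consequently,
$$\begin{aligned}f(A^r)&=p(A)-q'(A^D)+\sum_{i\le r}a_i+q'(A^D\setminus A^r)\\&\ge\frac\theta2-E+3^{-d}(k-1)(a_r+a_{r+1})\ \ge\ \frac\theta4+\alpha\,w(\partial A^r).\end{aligned}$$
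Thus $A^r$ is the required set. ∎

**Proof of Lemma 6.** Consider nested partitions in which $\Pi_h$ consists of singletons, with a representative $c(S)\in S$ for each part at each level. Let $S^\uparrow$ be the parent of $S$. Telescoping gives
$$f(A)=f(B)\mathbf 1_A(c(B))+\sum_{i=1}^h\sum_{S\in\Pi_i}f(S)\big(\mathbf 1_A(c(S))-\mathbf 1_A(c(S^\uparrow))\big).$$
It therefore suffices to find a random hierarchy such that, for every $A$,
$$\mathbb E\sum_{i=1}^h\sum_{S\in\Pi_i}\omega(\partial S)\,\big|\mathbf 1_A(c(S))-\mathbf 1_A(c(S^\uparrow))\big|\le\alpha\,\omega(\partial A).$$

By the minimax theorem, it is enough to satisfy this on average for each given distribution of $A$. Put $\rho(u,v)=\mathbb P(A\text{ separates }u,v)$, and let $\Delta$ be the diameter of this pseudometric. We need a hierarchy with
$$\sum_{i=1}^h\sum_{S\in\Pi_i}\omega(\partial S)\,\rho(c(S),c(S^\uparrow))\le\alpha\sum_{\{u,v\}}\omega(u,v)\rho(u,v).\tag{6}$$

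The theorem of Fakcharoenphol, Rao and Talwar [20] gives random nested partitions whose parts at level $i$ have diameter at most $2^{-i}\Delta$, and for which
$$\sum_{i\ge1}2^{-i}\Delta\;\mathbb P(\Pi_i\text{ separates }u,v)\le O(\log N)\,\rho(u,v)\quad\text{for all }u,v.$$
Use these partitions at levels below $h$, singletons at level $h$, and arbitrary representatives. At level $i$ we have $\rho(c(S),c(S^\uparrow))\le2^{1-i}\Delta$. The levels below $h$ therefore contribute $O(\log N)\sum\omega\rho$ to (6) in expectation. The last level contributes at most
$$2W2^{1-h}\Delta\le2\omega_{\min}\Delta\le2\sum\omega\rho .$$
Some outcome thus satisfies (6) with $\alpha=O(\log N)$. ∎
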